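# Posterior Limits of Dirichlet Process Mixture Models for Markov Processes with Little or No Smoothing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For exchangeable data, the Dirichlet process posterior is weakly consistent at every distribution without any smoothing. For Markov data, a natural prior draws the coefficients of an autoregression from a Dirichlet process and adds normal noise of scale $\sigma$. We find the limit of the posterior when $\sigma=\sigma_n$ is small or zero.

The state space is $\mathbb R^p$, and the autoregression is a smooth nondegenerate family with $dp$ parameters, $d\ge2$. The data form a stationary, geometrically mixing Markov process with a bounded transition density. Tail, continuity and support conditions are imposed on the data and the center measure. Let $\sigma_n^p=n^{-\kappa+o(1)}$ with $\kappa>1$, where $\kappa=\infty$ includes $\sigma_n=0$, and suppose that $(d-1)/(\kappa-1)$ is not a positive integer. Then the posterior places almost all observations in clusters of size exactly $k=d+\lfloor (d-1)/(\kappa-1)\rfloor$, and it converges in probability to the unique solution of an entropy minimization problem. This limit gives the true transition law *if and only if the prior mean of the transition law was already the true one*. For $\kappa<1$ and $\sigma_n\to0$, by contrast, linear and logistic autoregressions give weakly consistent posteriors at every such truth that they approximate in Kullback–Leibler divergence.

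In particular, the unsmoothed Dirichlet mixture of linear autoregressions with a normal center measure is inconsistent at every nondegenerate stationary Gaussian autoregression of the fitted order, for both the transition law and the invariant law.

KEY WORDS: Dirichlet mixture, hypergraph matching, large deviations, Markov process, posterior inconsistency, random coefficient autoregression, relative entropy.

# Chapter 1. Introduction

## 1.1 Overview

A statistician who regards the observations as exchangeable can put a Dirichlet process directly on their distribution. The posterior is then weakly consistent whatever the truth may be, although the prior produces only discrete distributions. A kernel is needed only if a density is wanted.

Tang (2003) carried this construction over to Markov processes. At each time, the coefficients of an autoregression are drawn afresh from a distribution $P$, and $P$ receives a Dirichlet process prior. All the consistency theorems of that thesis require a normal kernel whose scale is bounded away from zero. The exchangeable case suggests that weak consistency should need no kernel at all. We show that it does. We also find the exponent of the smallest admissible scale, and we identify what the posterior learns when the scale is smaller.

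The mechanism is as follows. When the clusters are of bounded size, each additional cluster costs a factor of order $1/n$ under the Dirichlet process. The posterior therefore makes the clusters as large as the data permit. In the linear case, any $d$ transitions in general position are interpolated exactly by one autoregression. About $n^k\sigma^{p(k-d)}$ sets of $k$ transitions are fitted within $\sigma$ by accident. If this number is much larger than $n$, almost the whole sample can be divided into such sets. The posterior chooses the largest such $k$ and then reports the distribution of the accidental fits. For a scalar linear autoregression of order one, with $\sigma_n=n^{-\kappa}$, the outcome under our conditions is the following.

| Exponent | Cluster size | Limit of the posterior |
|---|---|---|
| $\kappa>2$, or $\sigma_n=0$ | 2 | $P_2$ |
| $3/2<\kappa<2$ | 3 | $P_3$ |
| $4/3<\kappa<3/2$ | 4 | $P_4$ |
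| and so on | $k$ | $P_k$ |

The distributions $P_k$ are defined in Section 3.1. Every one of them gives a wrong transition law, unless the prior guess was exactly right.

The inconsistency concerns scales below $n^{-1/p}$, so it does not contradict the known theorems for a fixed kernel. We do not treat $\kappa=1$ or the exponents at which the cluster size jumps. All our convergence statements are in probability.

## 1.2 The Model and the Assumptions

Let $X_i\in\mathbb R^p$, fix an order $m\ge1$, and put $Z_i=(X_{i-m},\dots,X_{i-1})$ and $W_i=(Z_i,X_i)$. The initial state $Z_1$ is observed. The Bayesian model is
$$
P\sim D_{\alpha G_0},\qquad \theta_1,\dots,\theta_n\mid P\overset{\text{i.i.d.}}{\sim}P,\qquad X_i=H(Z_i,\theta_i)+\sigma\varepsilon_i. \tag{1.2.1}
$$
Here $\alpha>0$ is fixed, the $\varepsilon_i$ are independent standard normal vectors, and $\sigma\in[0,1]$. The parameter $\theta$ lies in $\mathbb R^{dp}$ for an integer $d\geq 2$. There are two main examples.

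**Linear model.** $H(z,\theta)=a+Bz$ with $\theta=(a,B)$, so that $d=mp+1$.

**Logistic model** (Tang, 2003). Here $p=1$ and $H(z,\theta)=\beta_0+\beta_1g(\gamma_0+\gamma^Tz)$, with $g(t)=1/(1+e^{-t})$ and $\gamma_m>0$. Thus $d=m+3$.

Let $\phi_\sigma$ be the $N(0,\sigma^2I_p)$ density. For points $w_i=(z_i,y_i)$, indexed by a finite set $S$, define
$$
\psi_\sigma(w_S)=\int\prod_{i\in S}\phi_\sigma\big(y_i-H(z_i,\theta)\big)\,G_0(d\theta)\quad(\sigma>0),\qquad \psi_0=\liminf_{l\to\infty}\psi_{1/l}.
$$

We write $\Pr$ and $\mathrm E$ for probability and expectation under the true law. Let $\mu$ be the law of $Z_1$ and $\nu$ the law of $W_1$. The true transition density is $f_0(w)=f_0(y|z)$. The following conditions are assumed throughout Chapter 3, for some $C<\infty$ and $s\in(0,1]$.

**(A1)** $H$ is twice continuously differentiable. It and its derivatives of order at most two are bounded by a polynomial in $|z|+|\theta|$.

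**(A2)** $G_0$ has a bounded density, which is positive exactly on an open connected set $\Theta$. Also $G_0(|\theta|>t)\le C\exp(-t^s)$.

**(A3)** The true process is stationary and Markov of order at most $m$, with geometrically decreasing $\beta$-mixing coefficients. The density $f_0$ is bounded, $\mathrm E|X_1|^s<\infty$, and
$$\iint|f_0(y+h|z)-f_0(y|z)|\,dy\,\mu(dz)\le C|h|^s.$$

**(A4)** Let $\Delta(\theta,z_1,\dots,z_d)$ be the Jacobian determinant of $\theta\mapsto(H(z_j,\theta))_{j\le d}$. Then $(G_0\otimes\mu^d)(|\Delta|\le t)\le Ct^s$. Moreover, at each $\theta\in\Theta$, the derivative of $\theta\mapsto(H(z_1,\theta),H(z_2,\theta))$ has rank $2p$ for a set of $(z_1,z_2)$ of positive $\mu^2$-measure.

**(A5)** The function $b(w)=\sup_{0<\sigma\le1}\log^+\{1/\psi_\sigma(w)\}$ of a single point $w$ is $\nu$-integrable.

In the linear model with a nondegenerate normal $G_0$, all five conditions follow from (A3) and $\mathrm E|X_1|^2<\infty$. Both models are checked in Chapter 4.

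## 1.3 Outline

Chapter 2 describes earlier work. Chapter 3 states and proves the main results. Chapter 4 applies them to the two models, to the invariant distribution and to the choice of the order. Appendix A proves a lemma on matchings, and Appendix B lists the standard results that we use.

# Chapter 2. Literature Review

## 2.1 Posterior Consistency for Markov Processes

Ferguson (1973) introduced the Dirichlet process, and Antoniak (1974) described the clusters that it induces. Schwartz (1965) derived posterior consistency from Kullback–Leibler support and exponentially consistent tests. Tang (2003) extended her method to Markov processes, using Azuma's inequality to construct tests. Further consistency theorems are due to Ghosal and Tang (2006), Tang and Ghosal (2007), Antoniano-Villalobos and Walker (2015), and Chae and Walker (2019). Ghosal and van der Vaart (2007) obtained rates.

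In that theory, prior mass near the truth makes the ratio of the marginal likelihood to the true likelihood at least $e^{-o(n)}$. Our Theorem 3.2.3 follows this route. In our main regime the ratio is $\exp\{-(n/k)\log n+O(n)\}$, and the posterior is decided by the exact coefficient of the $O(n)$ term.

## 2.2 Inconsistency and Random Matchings

Doss (1985) and Diaconis and Freedman (1986) showed that Dirichlet priors can be inconsistent in location problems. The closest precedent known to us is the example of Pruitt (1992) for bivariate censored data, where two incomplete observations can be explained by a common atom. Other failures concern the number of clusters (Miller and Harrison, 2014) or a prior on the precision parameter (Linero, 2026).

For $k=2$, our variational problem is a symmetric Schrödinger problem. Harchaoui, Liu and Pal (2024) proved that Gibbs-weighted matchings of two independent samples converge to the solution of a Schrödinger problem. Our observations are dependent and our weights are singular. When $k>d$, moreover, only a vanishing fraction of the possible clusters can be used.

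We count the usable partitions by a random greedy algorithm. This method descends from Rödl (1985). See Kahn (1996) for fractional matchings, Keevash (2018) for counting, and Bennett and Bohman (2019) for the analysis of the process. Kwan, Safavi and Wang (2024) count matchings with a greedy process guided by a fractional matching. Appendix A adapts these ideas. The arguments about entropy minimizers follow Csiszár (1975).

# Chapter 3. Posterior Limits and Consistency

## 3.1 Topology and Notation

Let $\nu_{P,\sigma}$ be the law of $(Z,H(Z,\theta)+\sigma\varepsilon)$, where $Z\sim\mu$, $\theta\sim P$ and $\varepsilon$ are independent. It is weakly continuous in $(P,\sigma)$. Write $\Pi_n$ for the posterior.

**Definition 3.1.1.** The posterior is *weakly consistent for the transition law* if $\Pi_n(\nu_{P,\sigma}\in U)\to1$ in probability for every weak neighborhood $U$ of $\nu$.

This is weaker than consistency in the integrated $L_1$ or the sup-$L_1$ distance.

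By (A4), for $j\le d$ and $\mu^j$-almost all $(z_1,\dots,z_j)$, the vector $(H(z_i,\theta))_{i\le j}$ has a density under $G_0$, and $\psi_0$ is a version of it. For $P\ll G_0$, let $f_P(\cdot|z)$ be the density of $H(z,\theta)$ under $P$. Thus $f_{G_0}$ is the prior mean of the unsmoothed transition law.

We write $K(\cdot,\cdot)$ for relative entropy. For transition densities, $K(f_0,f)=\int\log(f_0/f)\,d\nu$. By (A3) and (A5), $K_0=K(f_0,f_{G_0})$ is finite. The letters $c$ and $C$ denote positive constants that may change from line to line. Since $\nu(f_0<t)\le\Pr(|X_1|>L)+CL^pt$ for all $L$, we have
$$\nu(f_0<t)\le Ct^c. \tag{3.1.1}$$

**Definition 3.1.2.** Let $\mathcal A$ be the set of laws $Q$ of $(\theta,z)$ under which $(z,H(z,\theta))$ has law $\nu$. Write $\bar Q$ for the marginal law of $\theta$, and put
$$
I(Q)=K(Q,\bar Q\otimes\mu),\qquad J_k(Q)=\frac1kK(\bar Q,G_0)+I(Q).
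$$
Lemma 3.4.1 shows that $J_k$ has a unique minimizer $Q_k$ on $\mathcal A$. We set $P_k=\bar Q_k$.

A member of $\mathcal A$ explains the data by coefficients that may depend on the current state. The model says that they do not, and $I(Q)$ measures the dependence.

## 3.2 Main Results

A *cluster* is a maximal set of indices with a common value of $\theta_i$. That value is its *atom*. Let $N_j$ be the number of clusters of size $j$, and call $(N_1,N_2,\dots)$ the *profile*. Let $R_n$ be the ratio of the marginal likelihood to the true likelihood, defined precisely in Section 3.3.

**Theorem 3.2.1.** *Assume (A1)–(A5). Let $\sigma=\sigma_n$ satisfy $p\log(1/\sigma_n)/\log n\to\kappa\in(1,\infty]$, where $\sigma_n=0$ is allowed. Suppose that $r=(d-1)/(\kappa-1)$ is not a positive integer, and put $k=d+\lfloor r\rfloor$. Then:*

(a) *$\Pi_n(P\in U)\to1$ in probability for every weak neighborhood $U$ of $P_k$.*

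(b) *$\Pi_n(kN_k\ge(1-\delta)n)\to1$ in probability for every $\delta>0$.*

(c) *$\displaystyle\log R_n=\frac nk\log\frac{e\alpha}{n}-nJ_k(Q_k)+o_P(n)$.*

**Theorem 3.2.2.** *Assume (A1)–(A5), and let $k\ge2$.*

(a) *$\nu_{P_k,0}=\nu$ if and only if $f_0=f_{G_0}$ almost everywhere with respect to $\mu\otimes\mathrm{Leb}$. Hence the posterior in Theorem 3.2.1 is weakly consistent for the transition law if and only if $f_0=f_{G_0}$.*

(b) *$K(P_k,G_0)\le kK_0$. If $f_0$ is everywhere positive, then $P_k$ and $G_0$ have the same null sets.*

(c) *Suppose that some $P$ with $K(P,G_0)<\infty$ satisfies $\nu_{P,0}=\nu$. Then, as $k\to\infty$, $P_k$ converges weakly to the unique such $P$ that minimizes $K(P,G_0)$.*

**Theorem 3.2.3.** *Assume (A1)–(A5). Suppose that the sets $\{z:H(z,\theta)\le y\}$ are convex, the inequality being coordinatewise, and that*
$$\inf\{K(f_0,f_P):K(P,G_0)<\infty\}=0. \tag{3.2.1}$$
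*Give $\sigma$ a prior $\lambda_n$ on $[0,1]$, independently of $P$. Suppose that $\lambda_n([n^{-\kappa/p},t_n])=e^{-o(n)}$ for some $\kappa\in(0,1)$ and some $t_n\to0$. Then the posterior is weakly consistent for the transition law.*

The last theorem covers deterministic scales $\sigma_n\to0$ with $\sigma_n^p\ge n^{-\kappa}$. It also covers any fixed prior on $[0,1]$ that charges every interval $(0,t)$.

## 3.3 General Inequalities and Proof of Theorem 3.2.1

Let $\mathbb M_n$ be the joint law of all the variables in (1.2.1), with $Z_1\sim\mu$ independent of the parameters and the noise. Take the absolutely continuous part of the $\mathbb M_n$-law of the data with respect to $\mu\otimes\mathrm{Leb}$. We define $R_n$ as its density divided by $\prod_if_0(W_i)$. Put $\alpha^{[n]}=\alpha(\alpha+1)\cdots(\alpha+n-1)$.

**Lemma 3.3.1.** *For every event $A$ involving the data and the parameters,*
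$$\mathrm E[R_n\Pi_n(A)]\le\mathbb M_n(A). \tag{3.3.1}$$
*For fixed $\sigma\in[0,1]$, almost surely,*
$$
R_n\ge\frac1{\alpha^{[n]}}\sum_{\mathcal S}\prod_{S\in\mathcal S}\frac{\alpha\,(|S|-1)!\,\psi_\sigma(W_S)}{\prod_{i\in S}f_0(W_i)}, \tag{3.3.2}
$$
*where $\mathcal S$ runs over the partitions of $\{1,\dots,n\}$.*

*Proof.* The left side of (3.3.1) integrates $\Pi_n(A)$ against a part of the $\mathbb M_n$-law of the data. For $\sigma>0$, (3.3.2) is an equality by (B2).

For fixed $Z_1$, $\theta_i$ and $\varepsilon_i$, the path is continuous in $\sigma$. Hence the law of the data at scale $1/l$ converges weakly to its law at scale $0$. Integrate a nonnegative bounded continuous function and apply Fatou's lemma. This shows that the law at scale $0$ dominates the measure whose density is the lower limit of the densities, which gives (3.3.2) for $\sigma=0$. □

The partition into singletons and (A5) show that $R_n>0$ almost surely. Thus all versions of the posterior agree almost surely under the true law, even when $\sigma=0$.

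Put
$$a_n=\frac nk\log\frac{e\alpha}n,\qquad \hat Q_n=\frac1n\sum_{i=1}^n\delta_{(\theta_i,Z_i)}.$$

*Proof of Theorem 3.2.1.* Proposition 3.6.1 below gives $\log R_n\ge a_n-nJ_k(Q_k)-o_P(n)$.

Let $F$ be a closed set of laws that does not contain $Q_k$. By Lemma 3.4.1, $\inf_{F\cap\mathcal A}J_k>J_k(Q_k)$. Proposition 3.5.1(ii), (3.3.1) and Markov's inequality show that, for some $c>0$ and with probability tending to one,
$$R_n\Pi_n(\hat Q_n\in F)\le\exp\{a_n-nJ_k(Q_k)-cn\}.$$
Hence $\Pi_n(\hat Q_n\in F)\to0$ in probability.

Given the $\theta_i$ and the data, $P$ is a Dirichlet process with base measure $\alpha G_0+\sum_i\delta_{\theta_i}$. For bounded continuous $v$, the difference $\int v\,dP-n^{-1}\sum_iv(\theta_i)$ therefore has conditional second moment $O(1/n)$. This proves (a).

Part (b) follows in the same way from Proposition 3.5.1(i). The upper bound in (c) follows by taking $F$ to be the whole space. □

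## 3.4 The Variational Problem

**Lemma 3.4.1.** *For each $k\ge1$, $J_k$ has compact sublevel sets in $\mathcal A$ and a unique minimizer $Q_k$, with $J_k(Q_k)\le K_0$. Moreover,*
$$\frac{dQ_1}{d(G_0\otimes\mu)}=\frac{f_0}{f_{G_0}}\big(z,H(z,\theta)\big), \tag{3.4.1}$$
*and $Q_1\ll Q_k$.*

*Proof.* The set $\mathcal A$ is closed and convex. By the chain rule, $J_1(Q)=K(Q,G_0\otimes\mu)$ and
$$J_k=\frac1kJ_1+\Big(1-\frac1k\Big)I.$$
By (B1), $I$ is convex and lower semicontinuous, while $J_1$ is strictly convex where finite and has compact sublevel sets.

Formula (3.4.1) defines a member of $\mathcal A$ with $J_1=K_0$. By data processing, $J_1\ge K_0$ on $\mathcal A$. Since $J_k\le J_1$, all assertions but the last follow.

Put $Q^t=(1-t)Q_k+tQ_1$, and let $A$ be the set where $dQ_k/d(G_0\otimes\mu)$ vanishes. Use the convexity of $u\log u$ off $A$, and compute directly on $A$. This gives
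$$J_1(Q^t)\le(1-t)J_1(Q_k)+tJ_1(Q_1)+Q_1(A)\,t\log t.$$
Also $I(Q^t)\le I(Q_k)+tI(Q_1)$. If $Q_1(A)>0$, then $J_k(Q^t)<J_k(Q_k)$ for small $t$, which is impossible. □

*Proof of Theorem 3.2.2.* (a) If $f_0=f_{G_0}$, then $G_0\otimes\mu$ belongs to $\mathcal A$ and has $J_k=0$. So $P_k=G_0$ and $\nu_{P_k,0}=\nu$.

Conversely, suppose that $\nu_{P_k,0}=\nu$. Then $P_k\otimes\mu\in\mathcal A$ and $J_k(P_k\otimes\mu)\le J_k(Q_k)$. Hence $Q_k=P_k\otimes\mu$. Let $a=dP_k/dG_0$, let $q$ be the density (3.4.1), and let $\bar q=d\bar Q_1/dG_0$. With $\Phi(u,v)=u\log(u/v)-u+v$ and $Q^t$ as above,
$$I(Q^t)=\int\Phi\big((1-t)a+tq,\ (1-t)a+t\bar q\big)\,d(G_0\otimes\mu).$$
On $\{a=0\}$ the integrand vanishes almost everywhere, because $Q_1\ll Q_k$. Elsewhere it is convex in $t$ and is $O(t^2)$ pointwise. Its quotient by $t$ is bounded by its value at $t=1$, which is integrable. Dominated convergence gives $I(Q^t)=o(t)$. Therefore
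$$0\le J_k(Q^t)-J_k(Q_k)\le\frac tk\{J_1(Q_1)-J_1(Q_k)\}+o(t).$$
Thus $Q_k$ also minimizes $J_1$, and $Q_k=Q_1$. By (3.4.1), for $\mu$-almost every $z$,
$$a(\theta)=(f_0/f_{G_0})(z,H(z,\theta))\quad\text{for Lebesgue-almost all }\theta\in\Theta. \tag{3.4.2}$$

Fix $\theta_0\in\Theta$. By (A4), choose $z_1,z_2$ that satisfy both (3.4.2) and the rank condition at $\theta_0$. Near $\theta_0$, the vectors $H(z_1,\theta)$ and $H(z_2,\theta)$ are two disjoint blocks of a coordinate system. On a product neighborhood, $a$ is almost everywhere a function of the first block alone, and also of the second block alone. It is therefore almost everywhere constant there. Since $\Theta$ is connected, $a=1$. So $G_0\otimes\mu\in\mathcal A$, which means that $f_0=f_{G_0}$.

(b) The bound follows from $J_k(Q_k)\le K_0$. If $f_0>0$, then $G_0\otimes\mu\ll Q_1\ll Q_k\ll G_0\otimes\mu$.

(c) The set $\{P:\nu_{P,0}=\nu\}$ is closed and convex, so it contains a unique minimizer $P^*$ of $K(\cdot,G_0)$. Comparison with $P^*\otimes\mu$ gives
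$$K(P_k,G_0)+kI(Q_k)\le K(P^*,G_0).$$
Hence $(Q_k)$ is tight. Every limit point $Q$ lies in $\mathcal A$ and satisfies $I(Q)=0$ and $K(\bar Q,G_0)\le K(P^*,G_0)$. So $Q=P^*\otimes\mu$. □

## 3.5 The Upper Bound

**Proposition 3.5.1.** *Under the assumptions of Theorem 3.2.1, there are events $\Omega_n$, determined by the data, with $\Pr(\Omega_n)\to1$. There is also a class of "regular" profiles, over which $N_k=n/k+o(n)$ uniformly. They have the following properties.*

(i) *$n^{-1}\{\log\mathbb M_n(\Omega_n,\ \text{the profile is not regular})-a_n\}\to-\infty$.*

(ii) *For every weakly closed set $F$,*
$$\limsup_n\ n^{-1}\{\log\mathbb M_n(\Omega_n,\ \hat Q_n\in F)-a_n\}\le-\inf_{F\cap\mathcal A}J_k.$$

*Proof.* **Step 1. The data rarely allow clusters larger than $k$.** Since $k+1-d>r$, we can choose $\kappa'\in(1,\kappa)$ with $\kappa'(k+1-d)>k$. Put $\tau=n^{-\kappa'/p}$. Let $\epsilon\in(0,1)$ be small, so that in particular $\sigma_n\le\tau n^{-\epsilon}$ for large $n$.

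Call $i$ *central* if $|Z_i|\le n^\epsilon$. Say that $\theta$ *fits* a set of central indices if $|X_i-H(Z_i,\theta)|\le\tau$ for each of them.

Let $A\ge\epsilon$. By (A1), the ball $|\theta|\le n^A$ has a net of $O(n^{CA+\kappa'd})$ points that approximates $H(z,\theta)$ within $\tau$, uniformly over $|z|\le n^\epsilon$. Here $C$ depends only on $H$. For a net point $\theta'$, the conditional probability of $|X_i-H(Z_i,\theta')|\le2\tau$ given the past is $O(n^{-\kappa'})$, because $f_0$ is bounded. The expected number of $j$-sets fitted by some $\theta$ in the ball is thus
$$O\big(n^{CA+\kappa'd-j(\kappa'-1)}\big).$$
For $A=\epsilon$ small and $j=k+1$, the exponent is less than one. For $A=2/s$ and a large constant $j=j_0$, it is negative.

Together with (A3) and the ergodic theorem, this shows that the following all hold with probability tending to one, for some $c>0$ and $\eta_n\to0$.

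1. At most $n^{1-c}$ indices are not central.
2. At most $n^{1-c}$ sets of size $k+1$ are fitted by some $|\theta|\le n^\epsilon$.
3. No set of size $j_0$ is fitted by any $|\theta|\le n^{2/s}$.
4. The empirical law of $W_1,\dots,W_n$ is within Prokhorov distance $\eta_n$ of $\nu$.

Let $\Omega_n$ be this event.

Let $B_n$ be the event that one of the following occurs: more than $n^{1-\epsilon}$ of the $|\varepsilon_i|$ exceed $n^\epsilon$; more than $n^{1-\epsilon s/2}$ atoms exceed $n^\epsilon$ in norm; or some atom exceeds $n^{2/s}$ in norm. A union bound over at most $2^n$ subsets and (A2) give $\mathbb M_n(B_n)\le\exp(-n^{1+c})$ for large $n$.

Work on $\Omega_n\setminus B_n$. First delete the noncentral indices and those with $|\varepsilon_i|>n^\epsilon$. What remains of each cluster is fitted by its atom. Next delete what remains of the clusters whose atoms exceed $n^\epsilon$; each has fewer than $j_0$ members. Finally delete the members of the sets counted in item 2. No cluster now has more than $k$ members. Consequently, with a smaller $c$,
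$$\sum_{j>k}(j-k)N_j\le Cn^{1-c}. \tag{3.5.1}$$

**Step 2. The prior penalizes smaller clusters.** Put $N=\sum_jN_j$ and $N'=N-N_k$. Since $kN-n=\sum_j(k-j)N_j$, (3.5.1) implies
$$N\ge n/k-O(n^{1-c}),\qquad N'\le kN-n+O(n^{1-c}).$$
By (B2), the profiles with given $N_k$ and $N'$ have total probability at most
$$n^C\,\frac{(\alpha/k)^{N_k}}{N_k!}\,\frac{(\alpha+\alpha\log n)^{N'}}{N'!}. \tag{3.5.2}$$

Call a profile *regular* if it satisfies (3.5.1) and $N\le n/k+n/\sqrt{\log n}$. The quantity (3.5.2) is at most $n^C(C\log n)^N/N!$. When $N>n/k+n/\sqrt{\log n}$, its logarithm is therefore at most
$$a_n-n\sqrt{\log n}+O(n\log\log n).$$
There are $O(n^2)$ choices of $(N_k,N')$, so (i) follows.

For regular profiles, $N'=O(n/\sqrt{\log n})$ and $N_k=n/k+o(n)$. Then (3.5.2) is at most $e^{o(n)}(\alpha/k)^{n/k}/N!$. Stirling's formula and the lower bound on $N$ give
$$\mathbb M_n(\text{the profile is regular})\le e^{a_n+o(n)}. \tag{3.5.3}$$

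**Step 3. A local large deviation bound.** We claim that, for $Q\in\mathcal A$ and $t<J_k(Q)$, there is an open neighborhood $V$ of $Q$ such that
$$\mathbb M_n(\hat Q_n\in V\mid\text{profile})\le e^{-nt} \tag{3.5.4}$$
for all regular profiles and all large $n$.

Choose $t_1<K(\bar Q,G_0)$ and $t_2<I(Q)$ with $t_1/k+t_2>t$. By (B1), there is a bounded continuous $v$ with $\int e^v\,dG_0=1$ and $\int v\,d\bar Q>t_1$. There is also a bounded Lipschitz $u$ with
$$\int u\,dQ-\log\int e^u\,d(\bar Q\otimes\mu)>t_2.$$

This inequality persists when $u(\theta,z)$ is replaced by $u(\theta^l,z)$ on each cell $A_l$ of a suitable finite partition $A_1,\dots,A_L$, where $\theta^l\in A_l$. To obtain the partition, subdivide a large cube finely, using boundaries of $\bar Q$-measure zero, and merge null cells into others. Let $l(\theta)$ denote the cell of $\theta$, and set
$$\pi_l(z)=\frac{\bar Q(A_l)e^{u(\theta^l,z)}}{\sum_j\bar Q(A_j)e^{u(\theta^j,z)}}.$$
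These functions are continuous and bounded away from zero. Since $z$ has law $\mu$ under $Q$, Jensen's inequality gives
$$\int\log\frac{\pi_{l(\theta)}(z)}{\bar Q(A_{l(\theta)})}\,dQ>t_2.$$

Given the profile, the model can be generated as follows. Draw one atom from $G_0$ for each cluster, independently. Fill an urn with as many copies of each atom as its cluster has members. Then draw $\theta_1,\dots,\theta_n$ without replacement.

Let $n_l$ be the initial number of balls in $A_l$. Let $r_i(l)$ be the fraction of balls in $A_l$ just before draw $i$. The state $Z_i$ is determined before this draw. Hence, given the atoms, the successive products of $\pi_{l(\theta_i)}(Z_i)/r_i(l(\theta_i))$ form a supermartingale starting at one. Moreover,
$$\prod_ir_i(l(\theta_i))=\frac{\prod_ln_l!}{n!}\le(n+1)^L\prod_l(n_l/n)^{n_l}.$$
It follows that, given the profile, the expectation of
$$\exp\Big\{\sum_{\text{atoms }\vartheta}v(\vartheta)+\sum_{i}\log\frac{\pi_{l(\theta_i)}(Z_i)}{n_{l(\theta_i)}/n}\Big\}$$
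is at most $(n+1)^L$.

For regular profiles, the first sum is $k^{-1}\sum_iv(\theta_i)+o(n)$. Up to $o(n)$, the exponent is thus $n$ times a functional of $\hat Q_n$. This functional is continuous at $Q$, where it exceeds $t_1/k+t_2$. Markov's inequality proves (3.5.4).

**Step 4. Compactness.** Put $v_0(\theta)=|\theta|^s/2$. By (A2), given the profile, the sum of $v_0$ over the atoms exceeds $Tn$ with probability at most $e^{(C-T)n}$. The set $\mathcal A_T=\{Q\in\mathcal A:\int v_0\,d\bar Q\le kT\}$ is compact.

Consider any sequence of configurations in $\Omega_n\setminus B_n$ with regular profiles, for which this sum is at most $Tn$. All but $o(n)$ indices belong to clusters of size $k$ and satisfy $|X_i-H(Z_i,\theta_i)|\le\tau$. By item 4 of Step 1, the sequence $\hat Q_n$ is tight and its limit points lie in $\mathcal A_T$.

Now let $t<\inf_{F\cap\mathcal A}J_k$. Cover $F\cap\mathcal A_T$ by finitely many neighborhoods satisfying (3.5.4). For large $n$, every such configuration with $\hat Q_n\in F$ has $\hat Q_n$ in one of them. Combine this with (i), (3.5.3) and the bound on $\mathbb M_n(B_n)$. Letting $T\to\infty$, and then letting $t$ increase, proves (ii). □

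## 3.6 The Lower Bound

**Proposition 3.6.1.** *Under the assumptions of Theorem 3.2.1,*
$$\log R_n\ge a_n-nJ_k(Q_k)-o_P(n).$$

Each observation left outside a $k$-cluster costs a power of $n$. We must therefore count partitions that leave out only $o(n/\log n)$ observations. The proof is given after a lemma.

Let $\Gamma^0$ be the law of $(\theta,z_1,\dots,z_k,\varepsilon_1,\dots,\varepsilon_k)$ under which all entries are independent, $\theta\sim G_0$, $z_j\sim\mu$, and the $\varepsilon_j$ are standard normal. Put $w_j=(z_j,H(z_j,\theta)+\sigma\varepsilon_j)$.

**Lemma 3.6.1.** *For $j\le d$, we have $\Gamma^0\{\psi_\sigma(w_1,\dots,w_j)>t\}\le Ct^{-c}$, uniformly in $\sigma\in[0,1]$.*

*Proof.* For $\delta\le1/2$, let $E$ be the event that $|\Delta|\ge\delta$ and that $|\theta|,|z_1|,\dots,|z_d|$ are at most $1/\delta$. Its complement has probability at most $C\delta^s$.

Fix $z_1,\dots,z_d$. On the section of $E$, the derivative of $\theta\mapsto(H(z_i,\theta))_{i\le d}$ has least singular value at least $\delta^C$, by (A1). The second derivatives are at most $\delta^{-C}$ nearby. With a larger $C$, the section is therefore covered by $\delta^{-C}$ balls on each of which the map is injective.

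By a change of variables, the image of the restriction of $G_0$ to the section has density at most $\delta^{-C}$. It is supported in a ball of radius $\delta^{-C}$. A density bound of the same form thus holds for its first $j$ blocks, also after normal noise is added.

For fixed $z$'s, the set of responses where $\psi_\sigma>t$ has Lebesgue measure at most $1/t$. So the probability in question is at most $C\delta^s+\delta^{-C}/t$. Take $\delta$ to be a small negative power of $t$. □

*Proof of Proposition 3.6.1.* **Step 1. A law for one cluster.** Write $Q_k=P_k(d\theta)\rho_\theta(dz)$ and $J=J_k(Q_k)$. Define $\Gamma$ like $\Gamma^0$, except that $\theta\sim P_k$ and that the $z_j$ are i.i.d. from $\rho_\theta$ given $\theta$. Put $\Lambda=d\Gamma/d\Gamma^0$. The chain rule gives $\int\log\Lambda\,d\Gamma=kJ<\infty$. Since $\Gamma(A)\le\Gamma(\Lambda>n^{c/2})+n^{c/2}\Gamma^0(A)$, we obtain
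$$\Gamma^0(A_n)=O(n^{-c})\quad\Longrightarrow\quad\Gamma(A_n)=o(1/\log n). \tag{3.6.1}$$

Take $\sigma=\sigma_n$. For large $n$, either $\sigma>0$ or $k=d$. Hence, for $S\subset\{1,\dots,k\}$, the vector $w_S$ has density $\psi_\sigma$ under $\Gamma^0$, with respect to the product of copies of $\mu\otimes\mathrm{Leb}$. Under $\Gamma$ it has density $\Lambda_{|S|}\psi_\sigma$. Here $\Lambda_j$ is a finite symmetric version of the $\Gamma^0$-conditional expectation of $\Lambda$ given $w_1,\dots,w_j$.

Since $Q_k\in\mathcal A$, a single $w_j$ has $\Gamma$-density $f_0*\phi_\sigma$, where the convolution is in $y$ and equals $f_0$ if $\sigma=0$. Put $\omega=\min\{1,f_0/(f_0*\phi_\sigma)\}$, with $\omega=0$ where $f_0=0$.

For $d<j\le k$ we have $j-d<r$, that is, $\kappa(j-d)<j-1$. Hence there is $\eta\in(0,1/2)$ such that, for large $n$,
$$\sigma^{-p(j-d)_+}\le n^{j-1-2\eta}\qquad(2\le j\le k).$$
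The left side is read as $1$ when $j\le d$.

Let $\mathcal G$ be the set of $(w_1,\dots,w_k)$ such that all $f_0(w_j)>0$, $\Lambda_k\le n$, and
$$(\Lambda_{|S|}\psi_\sigma)(w_S)\le n^{|S|-1-\eta}\prod_{j\in S}f_0(w_j)\quad\text{whenever }|S|\ge2.$$
Define
$$h=1_{\mathcal G}\,\Lambda_k\psi_\sigma\prod_{j=1}^k\frac{\omega(w_j)}{f_0(w_j)},\qquad h_j(w_1,\dots,w_j)=\int h\,d\nu^{k-j}.$$
Then $h$ is symmetric and $h\le n^k$. Almost everywhere,
$$h_1\le1,\qquad h_j\le n^{j-1-\eta}\quad(2\le j\le k). \tag{3.6.2}$$

We claim that
$$\int h\,d\nu^k=1-o(1/\log n). \tag{3.6.3}$$
By (A3), the factors $\omega$ remove $\Gamma$-mass $O(\sigma^s)$. They leave a measure whose one-point marginals are at most $\nu$. Outside $\mathcal G$, one of the following holds for some $S$ or $j$:
$$\Lambda_{|S|}(w_S)>n^{\eta/3},\qquad \psi_\sigma(w_S)>n^{\eta/3}\sigma^{-p(|S|-d)_+},\qquad f_0(w_j)<n^{-\eta/(3k)}.$$
The first event has $\Gamma^0$-probability $O(n^{-c})$, by Markov's inequality. So does the second, by Lemma 3.6.1 and, when $|S|>d$, the bound $\phi_\sigma\le\sigma^{-p}$. Apply (3.6.1) to these two events and (3.1.1) to the third. This proves (3.6.3).

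**Step 2. A fractional matching of the sample.** Put $q=\lceil\log^2n\rceil$ and $n_*=\binom{n-1}{k-1}$. An *edge* is a $k$-subset $e$ of $\{1,\dots,n\}$ whose elements are more than $3q$ apart. Give it the weight $x_e=h(W_e)/n_*$. Let $x(v)$ be the total weight of the edges containing $v$. Let $x(u,v)$ be the total weight of those containing both $u$ and $v$.

For two edges $e,e'$, call $i\in e$ and $i'\in e'$ *linked* if $|i-i'|\le q$. Each index has at most one link. The linked pairs and the unlinked indices form groups that are more than $q$ apart in time. By (B3), these groups can be treated as independent, with an error smaller than any power of $n$.

If there are $j$ links, then up to this error
$$\mathrm E[h(W_e)h(W_{e'})]=\mathrm E[h_j(U_1,\dots,U_j)\,h_j(U'_1,\dots,U'_j)].$$
Here the pairs $(U_l,U'_l)$ are independent, and both members of each pair have law $\nu$. For $j\ge2$, the right side is at most $n^{j-1-\eta}$ by (3.6.2).

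Fix $v$. The number of pairs $e,e'\ni v$ with $j$ links is $O(n_*^2(q/n)^{j-1})$. So the pairs with $j\ge2$ contribute $O(q^kn^{-\eta})$ to $\mathrm E\,x(v)^2$. The remaining pairs contribute $\int h_1^2\,d\nu+O(q/n)$. The same expression gives $\mathrm E[x(v)h_1(W_v)]$. Two edges that share two indices have at least two links. Therefore, for large $n$ and all $v$,
$$\mathrm E\{x(v)-h_1(W_v)\}^2\le n^{-\eta/2},\qquad \mathrm E\sum_{u\ne v}x(u,v)^2\le n^{-\eta/2}. \tag{3.6.4}$$

The same calculation applies to $h\xi$, for any symmetric function $0\le\xi\le1$, which may depend on $n$. Sums of bounded functions of the $W_v$ have variance $O(n)$, by mixing. Summing over $v$ gives
$$\sum_ex_e\,\xi(W_e)=\frac nk\int h\xi\,d\nu^k+O_P(n^{1-\eta/4}). \tag{3.6.5}$$

Put $\zeta=\eta/8$. Delete every edge containing a pair with $x(u,v)>n^{-\zeta}$ or a vertex with $x(v)>1+n^{-\zeta}$. By (3.6.4), the deleted weight is at most
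$$n^\zeta\sum_{u\ne v}x(u,v)^2+2n^{2\zeta}\sum_v\{x(v)-h_1(W_v)\}^2=O_P(n^{1-2\zeta}).$$
Divide the remaining weights by $1+n^{-\zeta}$. The new weights $x'_e\le x_e$ have vertex sums at most $1$ and pair sums at most $n^{-\zeta}$. By (3.6.3) and (3.6.5), $n-k\sum_ex'_e=o_P(n/\log n)$.

Thus Lemma A.1 applies with probability tending to one. Let $M$ be the random matching that it provides. Write $\mathrm E_M$ for expectation over $M$ with the data fixed.

**Step 3. Summing over matchings.** Complete each matching to a partition by adding singletons. Put $\ell_e=\log\Lambda_k(W_e)$. In (3.3.2), an edge contributes a factor of at least $\alpha(k-1)!\,n_*x'_e\,e^{-\ell_e}$. A singleton $v$ contributes at least $e^{-C-b(W_v)}$. Lemma A.1(c) and Jensen's inequality give
$$
\begin{aligned}
\log(\alpha^{[n]}R_n)\ge{}&-(1-1/k)n-o(n)+\mathrm E_M|M|\,\log\{\alpha(k-1)!\,n_*\}\\
&-\mathrm E_M\sum_{e\in M}\ell_e-\mathrm E_M\sum_{v\text{ uncovered}}\{C+b(W_v)\}.
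\end{aligned} \tag{3.6.6}
$$
By Lemma A.1(b), the term containing $|M|$ equals $(n/k)\log(\alpha n^{k-1})-o(n)$. For each $L>0$, the last expectation is at most $o(n)+\sum_vb(W_v)1\{b(W_v)>L\}$. It is therefore $o_P(n)$, by (A5).

For the remaining term, use $\ell\le(\ell+L)_+-L$ and Lemma A.1(a),(b):
$$\mathrm E_M\sum_{e\in M}\ell_e\le(1+o(1))\sum_ex_e(\ell_e+L)_+-\frac{Ln}k+o(n).$$
The function $t\mapsto t(\log t+a)_+$ is convex for every real $a$. The conditional Jensen inequality therefore gives
$$\int h\,(\log\Lambda_k+a)_+\,d\nu^k\le\int(\log\Lambda+a)_+\,d\Gamma. \tag{3.6.7}$$

Truncate $(\ell_e+L)_+$ at a level $L'$, and apply (3.6.5) and (3.6.7) to the bounded part. For the excess, note that $h\le n^k$ and that $\Lambda_k\le n$ wherever $h>0$. By (B3) and (3.6.7), the weighted sum of the excesses has expectation at most
$$\frac nk\int(\log\Lambda+L-L')_+\,d\Gamma+o(1).$$
This integral tends to zero as $L'\to\infty$. Hence
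$$\mathrm E_M\sum_{e\in M}\ell_e\le\frac nk\int\max(\log\Lambda,-L)\,d\Gamma+o_P(n).$$
As $L\to\infty$, the last integral decreases to $kJ$.

Substitute these estimates and $\log\alpha^{[n]}=n\log n-n+o(n)$ into (3.6.6). The result is $\log R_n\ge a_n-nJ-o_P(n)$. □

## 3.7 Weak Consistency with Enough Smoothing

*Proof of Theorem 3.2.3.* Lemma 3.7.1 below gives $\log R_n\ge-o_P(n)$. Fix an orthant $O=\{w\le t\}$ and $\delta>0$. Let $u_{P,\sigma}(z)$ be the probability that $(z,H(z,\theta)+\sigma\varepsilon)\in O$ when $\theta\sim P$. As a function of $z$, it is a mixture of indicators of convex sets.

The law $\mu$ has a density. By (B4) and the ergodic theorem, there are events $\Omega_n$, of probability tending to one, on which
$$\Big|\frac1n\sum_i1_O(W_i)-\nu(O)\Big|\le\delta,\qquad\sup_{P,\sigma}\Big|\frac1n\sum_iu_{P,\sigma}(Z_i)-\nu_{P,\sigma}(O)\Big|\le\delta.$$
Under $\mathbb M_n$, given $(P,\sigma)$, the variables $1_O(W_i)-u_{P,\sigma}(Z_i)$ are martingale differences bounded by one. Azuma's inequality yields
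$$\mathbb M_n\big(\Omega_n,\ |\nu_{P,\sigma}(O)-\nu(O)|>3\delta\big)\le2e^{-n\delta^2/2}.$$
By (3.3.1), the posterior probability of $|\nu_{P,\sigma}(O)-\nu(O)|>3\delta$ tends to zero in probability. Every weak neighborhood of $\nu$ contains a set defined by finitely many such orthant constraints. □

**Lemma 3.7.1.** *Under the assumptions of Theorem 3.2.3, $\log R_n\ge-o_P(n)$.*

*Proof.* Fix $\eta\in(0,1)$. By (3.2.1), choose $P$ with $K(P,G_0)<\infty$ and $K(f_0,f_P)<\eta$. After mixing with $G_0$, we may assume that $P\ge\delta G_0$ for some $\delta>0$. Put $N=\lceil n^{(1+\kappa)/2}\rceil$ and
$$\hat f(w)=\frac1N\sum_{j=1}^N\phi_\sigma\big(y-H(z,\vartheta_j)\big).$$
We claim that
$$R_n\ge e^{-O(N\log n)}\iint_{\sigma>0}\prod_i\frac{\hat f(W_i)+(\alpha/n)\psi_\sigma(W_i)}{f_0(W_i)}\,G_0^N(d\vartheta)\,\lambda_n(d\sigma). \tag{3.7.1}$$

Expand the product. Each term labels the indices by $0,1,\dots,N$, where label $0$ produces singletons. If the label counts are $n_0,\dots,n_N$, the coefficient of the term is $(\alpha/n)^{n_0}N^{-(n-n_0)}$. By (B2), the prior probability of the resulting partition is at least
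$$e^{-O(N\log n)}\,\alpha^{n_0}\frac{\prod_{j\ge1}n_j!}{n!}\ \ge\ e^{-O(N\log n)}(\alpha/n)^{n_0}N^{-(n-n_0)}.$$
Each partition arises from at most $(n+1)^N$ labelings. This proves (3.7.1).

Change the measure in (3.7.1) to $P^N$ times $\lambda_n$ conditioned on $[n^{-\kappa/p},t_n]$. The relative entropy of this change is $o(n)$. Write $\mathrm E'$ for expectation under the new measure. Jensen's inequality gives
$$\log R_n\ge-o(n)+\sum_i\Big[\mathrm E'\log\Big\{\hat f(W_i)+\frac\alpha n\psi_\sigma(W_i)\Big\}-\log f_0(W_i)\Big].$$

For fixed $\sigma$ and $w$, the mean of $\hat f$ is $f_P*\phi_\sigma\ge\delta e^{-b}$. Its variance is at most $(f_P*\phi_\sigma)/(N\sigma^p)$. By Chebyshev's inequality, $\hat f<(1-\eta)f_P*\phi_\sigma$ with probability at most $Cn^{-c}e^b$. Put $T_\sigma=\min[L,\log\{(1-\eta)f_P*\phi_\sigma\}]$. The expected logarithm, given $\sigma$, is then at least
$$T_\sigma-\min(1,Cn^{-c}e^b)\,(C+L+b+\log n).$$
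The subtracted term tends to zero in $L_1(\nu)$, as is seen by splitting at $b=(c/2)\log n$. Also $T_\sigma\to T_0$ almost everywhere as $\sigma\to0$, and $|T_\sigma|\le C+L+b$.

By (3.1.1), $\log f_0$ is $\nu$-integrable. Dominated convergence and the ergodic theorem give
$$n^{-1}\log R_n\ge\int(T_0-\log f_0)\,d\nu-o_P(1).$$
As $L\to\infty$, the integral tends to $\log(1-\eta)-K(f_0,f_P)$. Since $\eta$ is arbitrary, the lemma follows. □

# Chapter 4. Examples

## 4.1 The Linear Model

Let $G_0$ be a nondegenerate normal law, and assume (A3) and $\mathrm E|X_1|^2<\infty$. Conditions (A1) and (A2), and the convexity required in Theorem 3.2.3, are immediate.

For (A4), $|\Delta|$ is the $p$th power of the absolute determinant of the matrix with rows $(1,z_j^T)$. This determinant is a nonzero homogeneous polynomial. The density of $\mu$ is at most $(\sup f_0)^m$. By (B5) and scaling, $\mu^d(|\Delta|\le t)\le CL^{-s}+CL^Ct^c$ for all $L\ge1$, which gives the required power bound. The rank condition holds whenever $z_1\ne z_2$.

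For (A5), $\psi_\sigma(z,\cdot)$ is a normal density. Its mean is affine in $z$, and its covariance lies between $cI$ and $C(1+|z|^2)I$. Hence $b(w)\le C(1+|w|^2)$.

**Corollary 4.1.1.** *Consider the linear model of order $m\ge1$, with any $\alpha>0$ and any nondegenerate normal $G_0$. Let the truth be a stationary Gaussian autoregression of order at most $m$ with nonsingular innovations. Gaussian white noise is included.*

(a) *Under the condition on $\sigma$ in Theorem 3.2.3, the posterior is weakly consistent for the transition law.*

(b) *Under the condition on $\sigma_n$ in Theorem 3.2.1, and in particular for $\sigma_n=0$, it is not. Moreover, there is a weak neighborhood $V$ of $\mu$ such that*
$$\Pi_n\{\text{the chain }(Z_i)\text{ defined by }(P,\sigma_n)\text{ has an invariant law in }V\}\to0\quad\text{in probability}.$$

*Proof.* The truth is geometrically $\beta$-mixing (Mokkadem, 1988), and the rest of (A3) is clear.

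(a) Give $a$ the law of the true intercept plus innovation. Independently, give $B$ a normal law centered at its true value, with covariance $t^2I$. The resulting $P$ has $K(P,G_0)<\infty$, and $K(f_0,f_P)\to0$ as $t\to0$. So (3.2.1) holds.

(b) Let $Y=a+BZ$, where $(a,B)\sim P_k$ is independent of $Z\sim\mu$. Given $(a,B)$, the first coordinate $Y_1$ is normal. By Theorem 3.2.2(b), its conditional variance exceeds any given bound with positive probability. Hence $\exp(tY_1^2)$ has infinite mean for every $t>0$, and $Y$ is not normal.

It follows that $\nu_{P_k,0}\ne\nu$, and that $\mu$ is not invariant for $(P_k,0)$. The set of triples $(\pi,P,\sigma)$ with $\pi$ invariant for $(P,\sigma)$ is closed, so it misses a neighborhood of $(\mu,P_k,0)$. Now apply Theorem 3.2.1(a). □

**Example 4.1.1 (The prior slope survives the data).** Take $p=m=1$ and $G_0=N(0,1)\otimes N(B_*,v^2)$. Let the truth be any process in Corollary 4.1.1. Since $f_{G_0}(\cdot|z)$ is the $N(B_*z,1+v^2z^2)$ density, $K_0$ stays bounded as $v\to0$. By Theorem 3.2.2(b), so does $K(P_k,G_0)$ for each fixed $k$. Hence $B\to B_*$ in $P_k$-probability.

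Under $Q_k$ we have $a=y-Bz$ with $(z,y)\sim\nu$. Therefore
$$P_k\ \Longrightarrow\ \mathrm{Law}(X_1-B_*X_0)\otimes\delta_{B_*}\qquad(v\to0).$$
For small fixed $v$ the prior has full support. Yet the limiting posterior keeps the slope near $B_*$, whatever the true slope is.

**Example 4.1.2 (Choice of the order).** Let $\sigma=0$, and compare linear models of orders $1\le m<m'$, with normal center measures and given initial values. Let the truth be as in Corollary 4.1.1, of order at most $m$. By Theorem 3.2.1(c), the log Bayes factor in favor of the larger order is
$$\Big(\frac1{mp+1}-\frac1{m'p+1}\Big)\,n\log n+O_P(n).$$
Superfluous lags are thus selected with probability tending to one, even for white noise.

## 4.2 The Logistic Model

Let $\Theta$ be a bounded open box on which $\gamma_m>0$, and let the density of $G_0$ be bounded above and away from zero on $\Theta$. Assume (A3) and that the observations are bounded. Conditions (A1) and (A2) hold. The sets $\{z:H(z,\theta)\le y\}$ are convex, because $g$ is monotone.

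For $\beta_1\ne0$ and $\gamma\ne0$, the components $1$, $g$, $\beta_1g'$ and $\beta_1g'z$ of the gradient of $H$ are linearly independent functions of $z$. Indeed, in any linear relation, sending $z$ to infinity in the directions $\pm\gamma$ removes the first two coefficients. What remains is $g'$ times an affine function, which must vanish.

So the analytic function $\Delta$ is not identically zero, and (B5) gives the bound in (A4). The rank condition holds whenever $\gamma^Tz_1\ne\gamma^Tz_2$. Condition (A5) holds if the range of $\beta_0$ contains $[-L-1,L+1]$, where $L$ bounds $|X_1|+|\beta_1|$, because $b$ is then bounded on the support of $\nu$.

**Example 4.2.1.** Let $G_0$ be uniform on such a box, with $\beta_0\in(-4,4)$ and $\beta_1\in(-1/2,1/2)$. Obtain $P_0$ from $G_0$ by giving $\beta_0$ the triangular density on $[-1,1]$. Let the truth be the stationary process with $f_0=f_{P_0}$.

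Then $|X_i|\le3/2$, and $f_0$ is bounded and Lipschitz in $y$. Also $f_0(y|z)\ge1/4$ for $|y|\le1/4$ and all $z$. So Doeblin's condition holds for $(Z_i)$, and (A3) follows. Moreover $K(P_0,G_0)<\infty$ and $f_0\ne f_{G_0}$.

This model is correctly specified, its parameter set is bounded, and its true chain is uniformly ergodic. With $\sigma_n=n^{-\kappa}$, the posterior is weakly consistent for the transition law when $0<\kappa<1$. It is inconsistent when $\kappa>1$ and $(m+2)/(\kappa-1)$ is not an integer. It is also inconsistent when $\sigma_n=0$.

# Appendix

## A. A Lemma on Random Matchings

A *matching* is a family of pairwise disjoint sets.

**Lemma A.1.** *Fix $k\ge2$, $\zeta\in(0,1/4)$ and a sequence $\epsilon_n\to0$. Let $x_e\ge0$ be weights on the $k$-subsets of $\{1,\dots,n\}$. Suppose that all vertex sums are at most $1$, all pair sums are at most $n^{-\zeta}$, and $n-k\sum_ex_e\le\epsilon_nn/\log n$. Then, for large $n$, there is a random matching $M$ such that*

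(a) *$\Pr(e\in M)\le(1+o(1))x_e$ for every $e$;*

(b) *$\mathrm E|M|=n/k-o(n/\log n)$;*

(c) *$\Pr(M=M_0)\le\exp\{(1-1/k)n+o(n)\}\prod_{e\in M_0}x_e$ for every matching $M_0$.*

*The error terms depend only on $k$, $\zeta$ and $(\epsilon_n)$.*

*Proof.* **Regularization.** Multiply all weights by $1-n^{-\zeta}$. Let $\delta_v$ be one minus the new vertex sum at $v$, and put $D=\sum_v\delta_v$. Then $D\ge n^{1-\zeta}$ and $D=o(n/\log n)$.

On every $k$-set $e$, add a separate *dummy* edge of weight $(k-1)!\,D^{1-k}\prod_{v\in e}\delta_v$. The dummy edges have vertex sums $\delta_v(1-O(1/D))$, pair sums at most $k/D$, and total weight at most $D/k$. All vertex sums are now $1+O(n^{-\zeta})$, and all pair sums are $O(n^{-\zeta})$.

**The greedy process.** Put $T=\lfloor(n/k)(1-\log^{-2}n)\rfloor$ and $u_t=1-kt/n$. An edge is *available* if it is disjoint from those already chosen. At each of $T$ steps, choose an available edge with probability proportional to its weight.

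For a vertex $v$ uncovered at time $t$, let $A_v(t)$ be $u_t^{1-k}$ times the weight of the available edges containing $v$. When $v$ is covered, freeze $A_v$ at its previous value. Put $E_t=\max_{j\le t}\max_v|A_v(j)-1|$, and stop the process if $E_t>n^{-\zeta/4}$.

Before stopping, the total available weight is
$$(n/k)\,u_t^k\,(1+O(E_t)). \tag{A.1}$$
By the bound on pair sums, a given set of $j\le k$ uncovered vertices meets the next edge with probability
$$\frac{jk}{nu_t}\big(1+O(E_t+n^{-\zeta/2})\big). \tag{A.2}$$
Subtract the case $j=1$ from the case $j=k$. This shows that an available edge containing $v$ is destroyed, while $v$ stays uncovered, with probability
$$\frac{k(k-1)}{nu_t}\big(1+O(E_t+n^{-\zeta/2})\big).$$
On the other hand,
$$(u_t/u_{t+1})^{k-1}=1+\frac{k(k-1)}{nu_t}+O\big((nu_t)^{-2}\big).$$
The leading terms cancel. So the conditional mean of $A_v(t+1)-A_v(t)$ is $O\{(E_t+n^{-\zeta/2})/(nu_t)\}$.

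This increment is bounded by $n^{-\zeta}\log^Cn$, and its conditional mean absolute value is $O(n^{-1}\log^2n)$. The sum of the conditional variances is thus at most $n^{-\zeta}\log^Cn$. By (B6) and a union bound, the martingale parts of all the $A_v$ stay within $n^{-\zeta/3}$ with probability $1-o(1)$. On that event, up to and including the stopping time,
$$E_t\le2n^{-\zeta/3}+C\sum_{j<t}\frac{E_j}{nu_j}.$$
Since $\sum_{j<T}1/(nu_j)=O(\log\log n)$, Gronwall's inequality gives $E_t\le n^{-\zeta/3}\log^Cn$. Hence the process completes $T$ steps with probability $1-o(1)$. Condition on completion, and let $M$ consist of the chosen edges that are not dummies.

**The three conclusions.** The conditioning increases probabilities by a factor of at most $1+o(1)$. By (A.2), the probability that the process is running and a given edge is available at time $t$ is at most
$$\prod_{j<t}\Big\{1-\frac{k^2(1-Cn^{-\zeta/4})}{nu_j}\Big\}=(1+o(1))\,u_t^k.$$
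By (A.1), the edge is therefore chosen at any given step with probability at most $(1+o(1))k/n$ times its weight. Summing over the steps proves (a). Applied to the dummy edges, the same bound shows that $O(D)$ of them are chosen on average. This proves (b).

By (A.1), a given set of $T$ edges is chosen with probability at most the product of its weights times
$$e^{o(n)}\,\frac{T!}{\prod_{t<T}(n/k)u_t^k}=\exp\{-n/k+n+o(n)\}.$$
Here we used Stirling's formula and $\int_0^1\log u\,du=-1$. Summing over the possible sets of dummy edges contributes a factor of at most $e^{D/k}=e^{o(n)}$. This proves (c). □

## B. Standard Results Used

**(B1)** On a Polish space, $K(Q,R)=\sup_u\{\int u\,dQ-\log\int e^u\,dR\}$, where $u$ ranges over bounded Lipschitz functions. Relative entropy is jointly convex and weakly lower semicontinuous. For fixed $R$, it has compact sublevel sets and is strictly convex where finite (Dupuis and Ellis, 1997).

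**(B2)** Under a Dirichlet process with nonatomic $G_0$, a partition $\mathcal S$ has probability $\prod_{S\in\mathcal S}\{\alpha(|S|-1)!\}/\alpha^{[n]}$. Given the partition, the atoms are i.i.d. from $G_0$. A profile has probability $(n!/\alpha^{[n]})\prod_j(\alpha/j)^{N_j}/N_j!$ (Antoniak, 1974).

**(B3)** Suppose that $j$ successive blocks of a stationary process are separated by gaps of at least $q$. Then their joint law is within $(j-1)\beta(q)$ of the product of their laws, uniformly over events. This follows by iterating the definition of the $\beta$-mixing coefficient.

**(B4)** If probability measures on a Euclidean space converge weakly to an absolutely continuous law, the convergence is uniform over convex Borel sets (Ranga Rao, 1962).

**(B5)** Let $F$ be real analytic on a Euclidean space and not identically zero. On each compact set, $\{|F|\le t\}$ has Lebesgue measure at most $Ct^c$ for some $c,C>0$. This is a standard consequence of the Weierstrass preparation theorem.

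**(B6)** Let a martingale start at zero, with increments bounded by $R$ and total conditional variance at most $V$. Its absolute value ever reaches $a$ with probability at most $2\exp\{-a^2/(2V+2Ra)\}$ (Freedman, 1975).

# List of References

[1] Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Annals of Statistics* **2**: 1152–1174.

[2] Antoniano-Villalobos, I. and Walker, S. G. (2015). Bayesian consistency for Markov models. *Sankhyā A* **77**.

[3] Bennett, P. and Bohman, T. (2019). A natural barrier in random greedy hypergraph matching. *Combinatorics, Probability and Computing* **28**.

[4] Chae, M. and Walker, S. G. (2019). Bayesian consistency for a nonparametric stationary Markov model. *Bernoulli* **25**: 877–901.

[5] Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* **3**: 146–158.

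[6] Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Annals of Statistics* **14**: 1–26.

[7] Doss, H. (1985). Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Annals of Statistics* **13**: 1445–1464.

[8] Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

[9] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* **1**: 209–230.

[10] Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* **3**: 100–118.

[11] Ghosal, S. and Tang, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā* **68**: 227–239.

[12] Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* **35**: 192–223.

[13] Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* **30**(3).

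[14] Kahn, J. (1996). A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures and Algorithms* **8**: 149–157.

[15] Keevash, P. (2018). Counting designs. *Journal of the European Mathematical Society* **20**: 903–927.

[16] Kwan, M., Safavi, R. and Wang, Y. (2024). Counting perfect matchings in Dirac hypergraphs. Preprint.

[17] Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[18] Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research* **15**: 3333–3370.

[19] Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Processes and their Applications* **29**: 309–315.

[20] Pruitt, R. C. (1992). An inconsistent Bayes estimate in bivariate survival curve analysis. *Statistics and Probability Letters*.

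[21] Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics* **33**: 659–680.

[22] Rödl, V. (1985). On a packing and covering problem. *European Journal of Combinatorics* **6**: 69–78.

[23] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**: 10–26.

[24] Tang, Y. (2003). *Dirichlet Process Mixture Models for Markov Processes*. Ph.D. dissertation, North Carolina State University.

[25] Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference* **137**: 1711–1726.
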